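\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,dsfont,natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathds{1}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{Behavior of $L^2$-boosting with randomly weighted greedy trees in the vanishing learning rate asymptotic}
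\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The vanishing learning rate limit of gradient boosting is known to exist for linear base learners and for trees whose split selection is smoothed by a softmax. We prove that it exists for greedy regression trees of any depth, with exact optimization of every split, when the observations receive random weights such as those of the Bayesian bootstrap. The reason is that the mean tree is log-Lipschitz in the residuals. For every data set, the algorithm with learning rate $\lambda$ converges on $[0,T]$ to the unique solution of a differential equation, at rate $\lambda^{\exp(-KT)/2}$. For almost every response vector, the rate is $\sqrt\lambda$ and a functional central limit theorem holds. An example with four observations shows that the exponential deterioration of the exponent is unavoidable and that the Bayesian bootstrap is critical: with Gamma weights of shape $\alpha$, a deterministic limit always exists if and only if $\alpha\geq 1$.
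\end{abstract}

\noindent
\textbf{Keywords:} boosting, regression tree, Bayesian bootstrap, stochastic algorithm, log-Lipschitz vector field, functional central limit theorem.\\
\textbf{Mathematics subject classification:} 62G08, 60F17, 60J20.

\tableofcontents

\section{Introduction}

Gradient boosting \citep{F01} builds a predictor as a sum of many small corrections, each fitted to the errors left by the previous ones. The corrections are usually regression trees grown by the greedy procedure of \cite{BFOS84}, and each tree is often fitted to a randomly perturbed sample. The perturbation can be a subsample \citep{F02}. It can also be a vector of exponential weights, that is the Bayesian bootstrap of \cite{R81}, which is available for instance in the library CatBoost \citep{P18}.

We work with the square loss and a fixed sample $(x_i,Y_i)_{1\leq i\leq n}$ in $[0,1]^p\times\R$, $n\geq 2$. Write $Y=(Y_i)_{1\leq i\leq n}$, $\bar Y_n$ for the empirical mean and $F(\bx)=(F(x_i))_{1\leq i\leq n}$. A randomized base learner maps a vector of residuals $r\in\R^n$ and an auxiliary random variable $\xi$ to a function $L(r,\xi)$ on $[0,1]^p$. Given independent copies $(\xi_m)_{m\geq1}$ of $\xi$, boosting with learning rate $\lambda\in(0,1)$ is the recursion
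\begin{equation}\label{eq:boost}
\hat F_0^\lambda=\bar Y_n,\qquad \hat F_{m+1}^\lambda=\hat F_m^\lambda+\lambda L(R_m^\lambda,\xi_{m+1}),\qquad R_m^\lambda=Y-\hat F_m^\lambda(\bx).
\end{equation}
Since $\lambda$ is small in practice, one would like to know whether the limit
\begin{equation}\label{eq:limit}
\hat F_t=\lim_{\lambda\downarrow0}\hat F^\lambda_{[t/\lambda]},\qquad t\geq 0,
\end{equation}
exists and is deterministic.

\cite{DE20} answered this question positively for the learners of \cite{BY03}, which are linear in $r$, and for their randomized versions. They left the case of trees open. The obstacle is that a greedy tree is a discontinuous function of $r$. \cite{DD24a} removed the discontinuity by drawing each split from a softmax distribution, which makes the mean tree Lipschitz. For these trees and smooth convex losses, they obtained \eqref{eq:limit} with an error $O_\P(\sqrt\lambda)$ and discussed the Gaussian fluctuations heuristically. Their later papers \citep{DD24b,DD26} study the softmax limit as $n\to\infty$. Greedy selection is allowed in the Langevin boosting of \cite{UP21}, but a noise with variance of order $1/\lambda$ is added to the residuals, so that in the limit the splits no longer depend on them. Greedy selection of one element in a fixed dictionary leads to infinitesimal forward stagewise regression \citep{HTTW07}, which does not cover recursive splitting. For randomized linear learners, the covariance at first order in $\lambda$ is computed by \cite{T26}.

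Our purpose is to establish \eqref{eq:limit} for greedy trees of arbitrary depth, with no smoothing of the split selection and no noise added to the residuals or to the scores. We only ask that the trees be fitted with random observation weights whose density is bounded and has exponential tails. This covers the Bayesian bootstrap, and also weights that are uniform on an arbitrarily small interval around $1$. Theorems~\ref{thm:main} and~\ref{thm:sharp} give the following.
\begin{itemize}
\item[-] For every data set, the limit exists and is the unique solution of a differential equation. The uniform error on $[0,T]\times[0,1]^p$ is $O(\lambda^{\exp(-KT)/2})$ in mean.
\item[-] For every design and almost every $Y$, the error is $O(\sqrt\lambda)$ and the fluctuations are asymptotically Gaussian.
\item[-] Apart from the value of $K$, the rate in the first statement cannot be improved. With Gamma weights of any shape $\alpha<1$, a deterministic limit may fail to exist.
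\end{itemize}

The idea that resampling smooths hard decisions is familiar from bagging \citep{BY02}. Trees with exponential weights are studied by \cite{TCYW15}, who approximate, for large samples, the probability that the weighted and unweighted splits agree. We need a different kind of estimate, valid for fixed $n$ and uniformly in the residuals. We show that a perturbation of relative size $\delta$ changes the best split with probability $O(\delta\log(1/\delta))$. This is just enough for uniqueness in the differential equation, whereas a bound $\delta\log^2(1/\delta)$ would not be.

Our results have some limitations. The sample size is fixed and our constants grow quickly with $n$. We make no claim for constant or discrete weights. Finally, we treat the square loss only, so that we recover the convergence theorems of \cite{DE20} but not those of \cite{DD24a}.

Section~\ref{sec:general} gives limit theorems for learners that are log-Lipschitz in mean. Section~\ref{sec:trees} contains the estimate on greedy splits (Proposition~\ref{prop:tie}) and the main result (Theorem~\ref{thm:main}). Section~\ref{sec:example} presents the example showing sharpness (Theorem~\ref{thm:sharp}). Proofs are deferred to Section~\ref{sec:proofs}.

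\section{$L^2$-boosting with log-Lipschitz base learner}\label{sec:general}
\subsection{Framework}

We denote by $|\cdot|$ the maximum norm of a vector and by $\|\cdot\|$ the supremum norm on the space $L^\infty$ of bounded measurable functions on $[0,1]^p$. Expectations refer to the auxiliary randomness only. For $r\in\R^n$, let
\[
g(r)=\min\big\{|r_i+r_j-2r_k|:\ i,j,k \text{ not all equal}\big\}.
\]
This function vanishes exactly on a finite union of hyperplanes. Taking $k=j$ shows that $g(r)\leq|r_i-r_j|$ for $i\neq j$.

\begin{assumption}\label{ass:L}
The learner $L$ is measurable, with values in a finite dimensional subspace $\mathcal F\subset L^\infty$ containing the constants. There is $K\geq1$ such that $\|L(r,\xi)\|\leq K|r|$ and, for all $r,r'\in\R^n$ with $\delta=|r'-r|>0$,
\begin{equation}\label{eq:loglip}
\E\|L(r',\xi)-L(r,\xi)\|\leq K\delta\log\Big(e+\frac{|r|}{\delta+g(r)}\Big).
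\end{equation}
\end{assumption}

\begin{example}\label{ex:linear}
\cite{DE20} consider $L(r,\xi)=\sum_j r_jg_j(\cdot,\xi)$, where $g_j(\cdot,\xi)\in L^\infty$ and $\xi$ takes finitely many values. Assumption~\ref{ass:L} then holds, even without the logarithm.
\end{example}

\subsection{The vanishing learning rate asymptotic}

Let $\bar L(r)=\E[L(r,\xi)]$ be the mean learner and consider the differential equation
\begin{equation}\label{eq:ode}
F_t'=\bar L\big(Y-F_t(\bx)\big),\qquad t\geq0.
\end{equation}

\begin{theorem}\label{thm:lln}
Suppose Assumption~\ref{ass:L} holds.
\begin{enumerate}
\item[i)] Equation~\eqref{eq:ode} has a unique solution on $[0,\infty)$ for every initial condition in $L^\infty$.
\item[ii)] Let $(\hat F_t)_{t\geq0}$ be the solution started at $\bar Y_n$. For all $T>0$, as $\lambda\to0$,
\begin{equation}\label{eq:rate}
\E\sup_{t\leq T}\big\|\hat F^\lambda_{[t/\lambda]}-\hat F_t\big\|=O\big(\lambda^{\exp(-KT)/2}\big).
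\end{equation}
\end{enumerate}
\end{theorem}

The usual rate is restored when the limiting residuals $r_t=Y-\hat F_t(\bx)$ spend little time near the singularities of $\bar L$.

\begin{definition}\label{def:regular}
The input $Y$ is called \emph{regular} if there is a locally integrable function $\kappa$ on $[0,\infty)$ such that, for almost every $t$, the map $\bar L$ is differentiable at $r_t$ and $\|\bar L(r_t+h)-\bar L(r_t)\|\leq\kappa(t)|h|$ for all $h\in\R^n$.
\end{definition}

We fix a basis of $\mathcal F$ and write $\Sigma(r)$ for the covariance matrix of $L(r,\xi)$.

\begin{theorem}\label{thm:clt}
Suppose Assumption~\ref{ass:L} holds and $Y$ is regular. Then the left hand side of \eqref{eq:rate} is $O(\sqrt\lambda)$ and, in the Skorokhod space $\mathbb D([0,\infty),\mathcal F)$,
\[
\lambda^{-1/2}\big(\hat F^\lambda_{[t/\lambda]}-\hat F_t\big)_{t\geq0}\stackrel{d}{\longrightarrow}(G_t)_{t\geq0}.
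\]
The limit is the continuous centered Gaussian process solving
\begin{equation}\label{eq:G}
G_t=-\int_0^t D\bar L(r_s)\,G_s(\bx)\,\rmd s+W_t,
\end{equation}
where $W$ is a continuous centered Gaussian process with independent increments and $\mathrm{Var}(W_t)=\int_0^t\Sigma(r_s)\,\rmd s$.
\end{theorem}

These two theorems follow the differential equation method of stochastic approximation \citep{KY03}, with the inequality of \cite{B56} in place of Gronwall's. In Example~\ref{ex:linear}, every input is regular. The convergence in Proposition~2.5 and Theorem~3.6 of \cite{DE20} is thus a special case, and it now comes with a rate and a central limit theorem.

\section{Boosting with greedy regression trees}\label{sec:trees}
\subsection{Framework}

Given weights $w\in(0,\infty)^n$, a non-empty set $J\subset\{1,\ldots,n\}$ and a partition $\pi$ of a set of indices, define
\[
\mu_J=\frac{\sum_{i\in J}w_ir_i}{\sum_{i\in J}w_i},\qquad \sigma_J=\max_{i\in J}r_i-\min_{i\in J}r_i,\qquad Q_\pi(r,w)=\sum_{J\in\pi}\sum_{i\in J}w_i(r_i-\mu_J)^2.
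\]
Let $\mathcal H$ be a finite family of half-spaces $\{x:x^{(j)}\leq u\}$, called splits. A region is a subset of $[0,1]^p$ obtained by intersecting splits and complements of splits.

\begin{definition}\label{def:tree}
Let $\xi=(\zeta,w)$, where $w\in(0,\infty)^n$ and $\zeta$ specifies a non-empty subsample $S\subset\{1,\ldots,n\}$ together with an ordered list of candidate splits for each region $A$ and each depth. Every candidate must divide $I(A)=\{i\in S:x_i\in A\}$ into two non-empty blocks.

The \emph{weighted greedy tree} $L(r,\xi)$ is grown recursively from the root $[0,1]^p$. A node $A$ with an empty list is a leaf, on which $L(r,\xi)=\mu_{I(A)}$. Any other node is divided by the first candidate whose partition $\pi$ of $I(A)$ minimizes $Q_\pi(r,w)$.
\end{definition}

\begin{example}
Take $S=\{1,\ldots,n\}$. At each node of depth less than $d$, list all coordinates and all midpoints between consecutive observed values. This is the regression tree of \cite{BFOS84} with depth $d$ and case weights $w$. Other choices of $\zeta$ add subsampling, a random choice of variables for each tree or each node, binned covariates, or a minimal leaf size.
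\end{example}

The variable $\zeta$ is arbitrary and may depend on $w$. Our only condition concerns the law of the weights.

\begin{assumption}\label{ass:w}
For some $C_0,c_0>0$, the vector $w$ has a density on $(0,\infty)^n$ bounded by $C_0\exp(-c_0\sum_i w_i)$.
\end{assumption}

It holds for independent weights that are exponential (the Bayesian bootstrap), Gamma with shape $\alpha\geq1$, or uniform on $[1-\varepsilon,1+\varepsilon]$ with $0<\varepsilon<1$.

\subsection{Stability of the greedy splits}

The key estimate bounds the probability that two splits are nearly tied.

\begin{proposition}\label{prop:tie}
Suppose Assumption~\ref{ass:w} holds. There is $C=C(n,C_0,c_0)$ with the following property. Let $\pi\neq\pi'$ be partitions of $I\subset\{1,\ldots,n\}$ into two non-empty blocks, let $r\in\R^n$ satisfy $\sigma_I>0$ and let $\delta>0$. Then
\begin{equation}\label{eq:tie}
\P\big(\exists\, r':\ |r'-r|\leq\delta,\ Q_\pi(r',w)=Q_{\pi'}(r',w)\big)\leq \frac{C\delta}{\sigma_I}\log\Big(e+\frac{\sigma_I}{\delta+g(r)}\Big).
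\end{equation}
\end{proposition}

The bound deteriorates when the residuals are nearly constant on the node. In that case, however, a change of split hardly affects the fitted function. The two effects compensate exactly.

\begin{corollary}\label{cor:tree}
Under Assumption~\ref{ass:w}, every weighted greedy tree satisfies Assumption~\ref{ass:L}, with $K$ depending only on $n$, $C_0$ and $c_0$.
\end{corollary}

\subsection{Convergence and fluctuations}

We can now state our main result.

\begin{theorem}\label{thm:main}
Consider algorithm~\eqref{eq:boost} with a weighted greedy tree as base learner, under Assumption~\ref{ass:w}. Let the design $(x_i)_{1\leq i\leq n}$ be arbitrary.
\begin{enumerate}
\item[i)] For every $Y\in\R^n$, Equation~\eqref{eq:ode} has a unique solution $(\hat F_t)_{t\geq0}$ started at $\bar Y_n$ and, for all $T>0$,
\[
\E\sup_{t\leq T}\ \sup_{x\in[0,1]^p}\big|\hat F^\lambda_{[t/\lambda]}(x)-\hat F_t(x)\big|=O\big(\lambda^{\exp(-KT)/2}\big),\qquad K=K(n,C_0,c_0).
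\]
\item[ii)] Lebesgue almost every $Y\in\R^n$ is regular. For such $Y$, the above expectation is $O(\sqrt\lambda)$ and the central limit theorem of Theorem~\ref{thm:clt} holds.
\end{enumerate}
\end{theorem}

In a regression model $Y_i=f(x_i)+\varepsilon_i$ where the noise vector has a density, point $ii)$ applies to almost every sample.

\begin{remark}
Finiteness of $\mathcal H$ serves only to make $\mathcal F$ finite dimensional. If the candidate thresholds are drawn from a continuous law, as in Extra-Trees \citep{GEW06}, one can restrict all functions to any finite set containing the design. Theorem~\ref{thm:main} then holds on that set, with the same proof.
\end{remark}

\section{A critical example}\label{sec:example}

We take $n=4$ and $p=3$, and index the observations by $s=(s_1,s_2)\in\{-1,1\}^2$:
\begin{equation}\label{eq:xor}
x_s=\tfrac12(1+s_1,\,1+s_1,\,1+s_2),\qquad Y_s=s_1s_2.
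\end{equation}
This is the exclusive-or pattern with one duplicated covariate. Each tree has depth at most $2$ and is fitted to three observations chosen uniformly at random. At each node, two of the three variables are drawn uniformly. The candidates are the splits at $1/2$ along these variables that separate the observations of the node, listed in the order of the variables. The weights are Gamma with shape $\alpha$, and all these draws are independent. The learner is a weighted greedy tree in the sense of Definition~\ref{def:tree}.

\begin{theorem}\label{thm:sharp}
Consider algorithm~\eqref{eq:boost} with this learner and the data \eqref{eq:xor}, and let $T\in(0,1/3]$.
\begin{enumerate}
\item[i)] If $0<\alpha<1$, there is no deterministic family $(F_t)_{t\leq T}$ such that $\hat F^\lambda_{[t/\lambda]}(\bx)\to F_t(\bx)$ in probability for all $t\leq T$.
\item[ii)] If $\alpha=1$, there is $c>0$, independent of $T$, such that
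\[
\liminf_{\lambda\to0}\ \P\Big(\sup_{t\leq T}\big\|\hat F^\lambda_{[t/\lambda]}-\hat F_t\big\|\geq\lambda^{\exp(-cT)/2}\Big)>0.
\]
\end{enumerate}
\end{theorem}

With independent Gamma weights, the limit \eqref{eq:limit} therefore exists and is deterministic for all data sets and all weighted greedy trees if and only if $\alpha\geq1$. Point $ii)$ shows that the exceptional set in Theorem~\ref{thm:main} $ii)$ can be non-empty. It also shows that the logarithm in \eqref{eq:loglip} cannot be removed for trees, since a Lipschitz mean learner gives the rate $\sqrt\lambda$.

The proof shows that a symmetry of the data is unstable under the mean dynamics, so that the noise of the algorithm is amplified. For $\alpha<1$, this is a Peano phenomenon of the kind studied for diffusions by \cite{BB82}.

\section{Proofs}\label{sec:proofs}

The letter $C$ denotes a finite constant that may change from line to line and never depends on $\lambda$ or $\delta$. We use twice the martingale central limit theorem \citep[Theorem~7.1.4]{EK86}, in the following form. Consider time-rescaled discrete martingales in $\R^d$ started at $0$, whose jumps are bounded by deterministic constants tending to $0$. Suppose that their predictable covariations converge in probability, at each time $t$, to a continuous deterministic matrix $V(t)$. Then they converge in the Skorokhod space to the continuous centered Gaussian process with independent increments and variance $V(t)$.

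\subsection{Proofs for Section~\ref{sec:general}}

\begin{proof}[Proof of Theorem~\ref{thm:lln}]
For $B\geq1$, the function $\omega(\delta)=\delta\log(e+B/\delta)$, with $\omega(0)=0$, is increasing and concave. By \eqref{eq:loglip},
\[
\|\bar L(r')-\bar L(r)\|\leq K\omega(|r'-r|)\qquad\text{whenever }|r|\leq B.
\]
If $u\geq0$ is bounded and measurable on $[0,T]$ and $\varepsilon>0$ is small enough, then
\begin{equation}\label{eq:bihari}
u(t)\leq\varepsilon+K\int_0^t\omega(u(s))\,\rmd s\ \text{ on }[0,T]\quad\Longrightarrow\quad u\leq(e+B)\,\varepsilon^{\exp(-KT)}.
\end{equation}
Indeed, call $y(t)$ the right hand side of the hypothesis. As long as $y\leq1$, we have $y'\leq Ky\log((e+B)/y)$, whence $y(t)\leq(e+B)(\varepsilon/(e+B))^{\exp(-Kt)}$. For small $\varepsilon$, this bound stays below $1$ on $[0,T]$.

\smallskip\noindent\textit{Point $i)$.} Equation~\eqref{eq:ode} takes place in the finite dimensional affine space $F_0+\mathcal F$, and its vector field is continuous with linear growth. Peano's theorem gives a global solution. The distance between two solutions with the same initial condition satisfies the hypothesis of \eqref{eq:bihari} for a suitable $B$ and every $\varepsilon>0$, so it vanishes.

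\smallskip\noindent\textit{Point $ii)$.} For $t\leq T$, both $|r_t|$ and $|R^\lambda_{[t/\lambda]}|$ are at most $B=1+e^{KT}|r_0|$. The martingale
\[
M_m^\lambda=\lambda\sum_{k<m}\big(L(R_k^\lambda,\xi_{k+1})-\bar L(R_k^\lambda)\big)
\]
has increments bounded by $C\lambda$ up to time $T/\lambda$. Since $\mathcal F$ is finite dimensional, Doob's inequality gives $\E\max_{m\leq T/\lambda}\|M_m^\lambda\|\leq C\sqrt\lambda$. The error $\Delta_t=\hat F^\lambda_{[t/\lambda]}-\hat F_t$ satisfies
\begin{equation}\label{eq:error}
\Delta_t=\int_0^t\big(\bar L(r_s-\Delta_s(\bx))-\bar L(r_s)\big)\,\rmd s+M^\lambda_{[t/\lambda]}+O(\lambda),
\end{equation}
with a deterministic bound on the remainder, uniform in $t\leq T$. By Jensen's inequality, $u(t)=\E\sup_{s\leq t}\|\Delta_s\|$ satisfies the hypothesis of \eqref{eq:bihari} with $\varepsilon=C\sqrt\lambda$. This proves \eqref{eq:rate}.
\end{proof}

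\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Let $\Delta^*=\sup_{t\leq T}\|\Delta_t\|$. Equation~\eqref{eq:error} and Gronwall's lemma give
\[
\Delta^*\leq\Big(\max_{m\leq T/\lambda}\|M_m^\lambda\|+C\lambda\Big)\exp\int_0^T\kappa(s)\,\rmd s,
\]
so that $\E\Delta^*=O(\sqrt\lambda)$. Assumption~\ref{ass:L} makes $\Sigma$ continuous. Hence $\lambda\sum_{k<[t/\lambda]}\Sigma(R_k^\lambda)\to\int_0^t\Sigma(r_s)\,\rmd s$ in probability, and $\lambda^{-1/2}M^\lambda_{[\cdot/\lambda]}$ converges in distribution to $W$.

Next, set
\[
\vartheta_s(\varepsilon)=\sup_{0<|h|\leq\varepsilon}|h|^{-1}\|\bar L(r_s+h)-\bar L(r_s)-D\bar L(r_s)h\|,\qquad \vartheta_s(0)=0.
\]
For almost every $s$, we have $\vartheta_s(\varepsilon)\leq2\kappa(s)$ and $\vartheta_s(\varepsilon)\to0$ as $\varepsilon\to0$. Thus $\int_0^T\vartheta_s(\varepsilon)\,\rmd s\to0$. By \eqref{eq:error}, the process $\lambda^{-1/2}\Delta$ solves \eqref{eq:G} with $W$ replaced by $\lambda^{-1/2}M^\lambda_{[\cdot/\lambda]}$ plus a remainder. On $[0,T]$, this remainder is at most
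\[
C\sqrt\lambda+\lambda^{-1/2}\Delta^*\int_0^T\vartheta_s(\Delta^*)\,\rmd s,
\]
which tends to $0$ in probability. Since $D\bar L(r_s)$ has norm at most $\kappa(s)$, the solution of \eqref{eq:G} is a linear function of the driving path, continuous for locally uniform convergence. As $W$ is continuous, the continuous mapping theorem concludes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:trees}}

\begin{proof}[Proof of Proposition~\ref{prop:tie}]
\textit{Step 1: reductions.} The event in \eqref{eq:tie} is invariant under scaling of $w$. By Assumption~\ref{ass:w}, it is therefore enough to treat independent standard exponential weights. Rescaling $r$ and $\delta$, we assume $\sigma_I=1$, so that $g=g(r)\leq1$. We also assume $\delta\leq1/10$, since otherwise the claim is trivial. Put
\[
\eta=\delta+g,\qquad \ell=\log(e+1/\eta).
\]
We have to bound the probability by $C\delta\ell$.

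Call \emph{cells} the non-empty intersections of a block of $\pi$ with a block of $\pi'$. There are three or four of them, because $\pi\neq\pi'$. The total weight of a cell $J$ is Gamma with shape $|J|$. By the beta-gamma independence, the cell totals and the cell means $\mu_J$ are mutually independent. Moreover,
\begin{equation}\label{eq:mean}
\text{if $\sigma_J>0$, then $\mu_J$ has a density bounded by $n/\sigma_J$.}
\end{equation}
To see this, choose $i,j\in J$ with $r_i-r_j=\sigma_J$. Given $w_i+w_j$ and the other weights, $\mu_J$ is uniform on an interval of length $\sigma_J(w_i+w_j)/\sum_{k\in J}w_k$. It remains to note that $\E[\sum_{k\in J}w_k/(w_i+w_j)]=|J|-1$.

In Steps 2 and 3, we cover the event in \eqref{eq:tie}, up to a null set, by four events of the form $\mathcal E\cap\{|H|\leq4\delta\}$. Here $H$ is a linear combination of the cell means of $r$, while its coefficients and the event $\mathcal E$ depend only on the cell totals.

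\medskip\noindent\textit{Step 2: three cells.} Label the cells so that $\pi=\{I_0\cup I_1,I_2\}$ and $\pi'=\{I_0\cup I_2,I_1\}$. Let $n_j$, $W_j$ and $\mu_j$ be their sizes, totals and means, and let $q_j=W_j/(W_0+W_j)$ for $j=1,2$. Then
\[
Q_\pi-Q_{\pi'}=W_0\big(q_1(\mu_1-\mu_0)^2-q_2(\mu_2-\mu_0)^2\big).
\]
Up to exchanging the labels $1$ and $2$, we work on $\mathcal E=\{q_1<q_2\}$, where we set $\tau=1-\sqrt{q_1/q_2}$. A tie at some $r'$ with $|r'-r|\leq\delta$ forces $|H|\leq4\delta$ for one of the two signs in
\begin{equation}\label{eq:H3}
H=(1-\tau)(\mu_1-\mu_0)\pm(\mu_2-\mu_0).
\end{equation}
Substituting $W_j=W_0q_j/(1-q_j)$ and integrating out $W_0$, we find that $(q_1,q_2)$ has a density proportional to
\begin{equation}\label{eq:OL}
\frac{q_1^{n_1-1}q_2^{n_2-1}(1-q_1)^{n_0+n_2-1}(1-q_2)^{n_0+n_1-1}}{(1-q_1q_2)^{n_0+n_1+n_2}}.
\end{equation}
This is the bivariate beta law of \cite{OL03}, and the formula is valid for all positive shapes. Since $1-q_j\leq1-q_1q_2$ and the shapes are here at least $1$, it is at most $(1-q_1q_2)^{n_0-2}$. On $\mathcal E$, the density of $\tau$ is thus at most $C(1-\tau)\int_0^1(1-(1-\tau)^2q^2)^{n_0-2}\,\rmd q$. It is therefore bounded by
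\begin{equation}\label{eq:dens3}
C(1-\tau)\log(e/\tau)\quad\text{in all cases},\qquad\text{and by } C\quad\text{if }n_0\geq2.
\end{equation}

\medskip\noindent\textit{Step 3: four cells.} Write $\pi=\{A,I\setminus A\}$ and $\pi'=\{B,I\setminus B\}$, and normalize the weights so that they sum to $1$ on $I$. Let $a,b,c,d$ be the totals of $A\cap B$, $A\setminus B$, $B\setminus A$ and $I\setminus(A\cup B)$. We index sizes and means by the same letters, so that $(a,b,c,d)$ is Dirichlet with parameters $(n_a,n_b,n_c,n_d)$.

Let $\phi_A$ be the indicator of $A$, centered and scaled to unit variance under the weights, and define $\phi_B$ likewise. Then
\[
Q_\pi-Q_{\pi'}=\Big(\sum_{i\in I}w_i\phi_B(i)r_i\Big)^2-\Big(\sum_{i\in I}w_i\phi_A(i)r_i\Big)^2.
\]
Up to replacing $B$ by its complement, a tie means that $\sum_iw_i(\phi_A-\phi_B)(i)r_i=0$. Up to exchanging $A$ and $B$, we work on $\mathcal E=\{b<c\}$. Put
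\[
U=\sqrt{\frac{a+b}{c+d}},\qquad V=\sqrt{\frac{b+d}{a+c}},\qquad \nu=UV\in(0,1).
\]
The function $\phi_A$ equals $1/U$ on $A$ and $-U$ elsewhere, while $\phi_B$ equals $V$ on $B$ and $-1/V$ elsewhere. After division by $c(U+V)$, the coefficients of $\mu_a,\mu_b,\mu_c,\mu_d$ in $\sum_iw_i(\phi_A-\phi_B)(i)r_i$ are
\[
\frac{aV(1-\nu)}{c\nu(U+V)},\qquad \frac{b}{c\nu},\qquad -1,\qquad \frac{dU(1-\nu)}{c\nu(U+V)}.
\]
They sum to zero because $\phi_A$ and $\phi_B$ are centered. Consequently,
\[
\tau=1-\frac{b}{c\nu}\qquad\text{and}\qquad\beta=\frac{aV}{aV+dU}
\]
lie in $(0,1)$, and a tie at some $r'$ with $|r'-r|\leq\delta$ forces $|H|\leq2\delta$, where
\begin{equation}\label{eq:H4}
H=\tau\beta\mu_a+(1-\tau)\mu_b+\tau(1-\beta)\mu_d-\mu_c.
\end{equation}
We claim that, on $\mathcal E$, the pair $(\tau,\beta)$ has a density bounded by
\begin{equation}\label{eq:dens4}
C\,\beta^{n_a-1}(1-\tau)^{n_b-1}(1-\beta)^{n_d-1}.
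\end{equation}

First, $b\leq b/c\leq1-\tau$. If $a<d$, then $V>U$ and $\beta\geq a/(a+d)\geq a$. If $a\geq d$, then $\beta\geq1/2$, because $aV/(dU)=\chi(a)/\chi(d)$ for the increasing function $\chi(y)=y/\sqrt{(y+b)(y+c)}$. Hence $a\leq2\beta$, and symmetrically $d\leq2(1-\beta)$. The Dirichlet density is thus bounded by \eqref{eq:dens4}. It remains to show that the image of the Lebesgue measure $\rmd a\,\rmd b\,\rmd c$ on $\mathcal E$ under $(\tau,\beta)$ has a bounded density.

Let $\rho=(U-V)/(U+V)$ and $\Pi=(1+U^2)(1+V^2)$. We make three changes of variables. The map $(a,b,c)\mapsto(a+b,a+c,b)$ preserves volume, with $a+b=U^2/(1+U^2)$ and $a+c=1/(1+V^2)$. Since $\rmd\nu\,\rmd\rho=4\nu(U+V)^{-2}\,\rmd U\,\rmd V$,
\[
\rmd a\,\rmd b\,\rmd c=\frac{4\nu}{\Pi^2}\,\rmd U\,\rmd V\,\rmd b=\frac{(U+V)^2}{\Pi^2}\,\rmd\nu\,\rmd\rho\,\rmd b.
\]
Next, $c-b=(1-\nu^2)/\Pi$ and $b/c=\nu(1-\tau)$. For fixed $(\nu,\rho)$, this gives
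\[
\Big|\frac{\partial b}{\partial\tau}\Big|=\frac{\nu(1-\nu^2)}{\Pi\,(1-\nu+\nu\tau)^2}.
\]
Finally, subtracting $(b+d)U=\nu V(a+c)$ from $(a+b)V=\nu U(c+d)$ yields
\[
(1+\nu)(aV-dU)=(b+\nu c)(U-V)=\nu c(2-\tau)(U-V).
\]
The difference of the coefficients of $\mu_a$ and $\mu_d$ is therefore $\tau(2\beta-1)=(1-\nu)(2-\tau)\rho/(1+\nu)$. For fixed $(\nu,\tau)$, we get
\[
\frac{\partial\rho}{\partial\beta}=\frac{2\tau(1+\nu)}{(1-\nu)(2-\tau)}.
\]
Each of these changes of variables is injective. Since $\Pi$ is at least $1$, $(U+V)^2$ and $(1+\nu)^2$, the product of the three Jacobians satisfies
\[
\frac{2\tau}{(1-\nu+\nu\tau)^2}\cdot\frac{\nu}{2-\tau}\cdot\frac{(U+V)^2(1+\nu)^2}{\Pi^3}\leq\frac{2\tau}{(1-\nu+\nu\tau)^2}.
\]
The integral of the right hand side over $\nu\in(0,1)$ equals $2$. This proves \eqref{eq:dens4}.

\medskip\noindent\textit{Step 4: small values of $\tau$.} From now on, $H$ is given by \eqref{eq:H3} or \eqref{eq:H4}, and all events are intersected with $\mathcal E$. Let $\tau_0=\eta/4<1/2$. By \eqref{eq:dens3} and \eqref{eq:dens4}, $\P(\tau\leq\tau_0)\leq C\eta\ell$. We show that, given cell totals with $\tau\leq\tau_0$, the event $\{|H|\leq4\delta\}$ has probability at most $C\delta/\eta$.

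If $g\leq8\delta$, then $\eta\leq9\delta$ and there is nothing to prove. Suppose $g>8\delta$, so that $\eta<9g/8$. Let $H_0$ be the value of $H$ at $\tau=0$. It is one of
\[
\mu_1-\mu_2,\qquad \mu_1+\mu_2-2\mu_0,\qquad \mu_b-\mu_c,
\]
and $|H-H_0|\leq\tau$. If all cells appearing in $H_0$ are singletons, then $|H|\geq g-\tau_0>g/2>4\delta$. Otherwise, one of them has $\sigma_J\geq g$, and its coefficient in $H$ is at least $1/2$ in absolute value. By \eqref{eq:mean}, the conditional probability is then at most $C\delta/g\leq C\delta/\eta$. Altogether,
\[
\P(|H|\leq4\delta,\ \tau\leq\tau_0)\leq C\delta\ell.
\]

\medskip\noindent\textit{Step 5: large values of $\tau$.} Note that $\log(e/\tau_0)\leq C\ell$. Suppose first that some cell has $\sigma_J\geq1/10$, so that $|J|\geq2$. Let $\gamma$ be the coefficient of $\mu_J$ in $H$. By \eqref{eq:mean},
\[
\P(|H|\leq4\delta,\ \tau>\tau_0)\leq C\delta\,\E\big[|\gamma|^{-1}\1_{\mathcal E\cap\{\tau>\tau_0\}}\big].
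\]
With three cells, either $|\gamma|=1$, or $\gamma=1-\tau$, or $|\gamma|\geq\tau$ and $n_0\geq2$. In each case, \eqref{eq:dens3} bounds the expectation by $C\ell$. With four cells, $|\gamma|$ is $1$, $\tau\beta$, $1-\tau$ or $\tau(1-\beta)$. As $|J|\geq2$, the factor $\beta$, $1-\tau$ or $1-\beta$ is cancelled by \eqref{eq:dens4}, and the expectation is at most $C\int_{\tau_0}^1\rmd\tau/\tau\leq C\ell$.

Suppose now that all cells have $\sigma_J<1/10$. Then the largest and smallest cell means differ by at least $8/10$. We condition on the means.

With three cells, if $|\mu_1-\mu_0|\geq1/10$, then $|H|\leq4\delta$ confines $\tau$ to an interval of length $C\delta$. By \eqref{eq:dens3}, the part of this interval above $\tau_0$ has probability at most $C\delta\ell$. If $|\mu_1-\mu_0|<1/10$, then $|\mu_2-\mu_0|\geq7/10$ and $|H|\geq6/10>4\delta$.

With four cells, recall that $(\tau,\beta)$ has a bounded density. If $|\mu_a-\mu_d|\geq1/10$, then for each $\tau$ the variable $\beta$ is confined to an interval of length $C\delta/\tau$, and integration over $\tau>\tau_0$ gives $C\delta\ell$. If $|\mu_a-\mu_d|<1/10$ and $|\mu_a-\mu_b|\geq2/10$, then $H$ is affine in $\tau$ with slope at least $1/10$ in absolute value, which gives $C\delta$. In the remaining case, $\mu_a,\mu_b,\mu_d$ span an interval of length less than $3/10$, and $\mu_c$ is at distance at least $1/2$ from it. Then $|H|\geq1/2>4\delta$.

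In all cases, $\P(|H|\leq4\delta,\ \tau>\tau_0)\leq C\delta\ell$. Together with Step 4, this proves \eqref{eq:tie}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tree}]
The tree belongs to the span of the indicators of the finitely many regions, and $\|L(r,\xi)\|\leq|r|$. Grow the trees of $r$ and $r'$ with the same $\xi$, let $\delta=|r'-r|$, and follow a point $x$ down from the root. If the same splits are met in both trees, then $x$ ends in the same leaf and the two predictions differ by at most $\delta$.

Otherwise, let $A$ be the first node at which the splits differ, let $I=I(A)$, and let $\pi,\pi'$ be the partitions selected for $r,r'$. Two candidates inducing the same partition always have the same criterion, so the later one is never selected. Hence $\pi\neq\pi'$. The difference $Q_\pi-Q_{\pi'}$ is non-positive at $r$ and non-negative at $r'$, so it vanishes on the segment between them. Thus the event in \eqref{eq:tie}, denoted by $E(I,\pi,\pi')$, occurs. The two predictions at $x$ are weighted means over subsets of $I$, so they differ by at most $\sigma_I+\delta$, where $\sigma_I$ refers to $r$. We obtain, for every $\zeta$,
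\[
\|L(r',\xi)-L(r,\xi)\|\leq\delta+\sum_{I:\,\sigma_I>0}\ \sum_{\pi\neq\pi'}\sigma_I\1_{E(I,\pi,\pi')}.
\]
The number of terms is bounded in terms of $n$. Taking expectations, \eqref{eq:loglip} follows from Proposition~\ref{prop:tie} and $\sigma_I\leq2|r|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Point $i)$ follows from Corollary~\ref{cor:tree} and Theorem~\ref{thm:lln}. For point $ii)$, in view of Theorem~\ref{thm:clt}, we only have to show that almost every $Y$ is regular. We borrow two ideas from the theory of irregular flows. An exponentially integrable divergence preserves absolute continuity \citep{C83}, and pointwise Lipschitz constants can be integrated along almost every trajectory \citep{CDL08}.

Let $b(r)=\bar L(r)(\bx)\in\R^n$. The equation $r'=-b(r)$ has a unique solution $\Phi_t(y)$ started at any $y\in\R^n$, by Theorem~\ref{thm:lln} $i)$ with $Y=y$ and $F_0=0$. Set $k(r)=K\log(e+|r|/g(r))$, with $k=\infty$ on $\{g=0\}$. By \eqref{eq:loglip},
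\begin{equation}\label{eq:pointlip}
\|\bar L(r+h)-\bar L(r)\|\leq k(r)|h|,\qquad r\in\R^n,\ h\neq0.
\end{equation}
In particular, $\bar L$ is locally Lipschitz on $\{g>0\}$. By Rademacher's theorem, it is differentiable outside a Borel null set $N$. Moreover, $e^{k/(2K)}$ is locally integrable, because $g^{-1/2}$ is bounded by a finite sum of functions $|r_i+r_j-2r_l|^{-1/2}$.

For $\varepsilon<1$, let $b_\varepsilon$ and $k_\varepsilon$ be the convolutions of $b$ and $k$ with a smooth probability density supported in $\{|r|\leq\varepsilon\}$. By \eqref{eq:pointlip}, $|\mathrm{div}\,b_\varepsilon|\leq nk_\varepsilon$. Fix $T>0$ and a ball $B$, and let $\Phi^\varepsilon$ be the flow of $-b_\varepsilon$. Since $|b_\varepsilon(r)|\leq|r|+1$, the trajectories started in $B$ stay up to time $T$ in a closed ball $B'$ that does not depend on $\varepsilon$. By Jensen's inequality, $\log\int_{B'}e^{k_\varepsilon/(2K)}\leq C'$ uniformly in $\varepsilon$.

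We use two standard facts on the entropy $\mathrm{Ent}(\varrho)=\int\varrho\log\varrho$ of a probability density $\varrho$ on $B'$ \citep[Lemma~1.4.3]{DE97}. First, for measurable $\varphi\geq0$,
\begin{equation}\label{eq:entropy}
\int\varphi\varrho\leq\mathrm{Ent}(\varrho)+\log\int_{B'}e^{\varphi}.
\end{equation}
Second, the entropy is lower semicontinuous for weak convergence, when set to $+\infty$ on laws without a density.

Let $y$ be uniformly distributed on $B$, let $\E_y$ denote the corresponding expectation, and let $\varrho^\varepsilon_t$ be the density of $\Phi_t^\varepsilon(y)$. Liouville's formula and \eqref{eq:entropy} give
\begin{align*}
\mathrm{Ent}(\varrho_t^\varepsilon)&=\mathrm{Ent}(\varrho_0^\varepsilon)+\int_0^t\E_y\big[\mathrm{div}\,b_\varepsilon(\Phi_s^\varepsilon(y))\big]\,\rmd s\\
&\leq\mathrm{Ent}(\varrho_0^\varepsilon)+2nK\int_0^t\big(\mathrm{Ent}(\varrho_s^\varepsilon)+C'\big)\,\rmd s.
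\end{align*}
By Gronwall's lemma, these entropies are bounded uniformly in $\varepsilon$ and $t\leq T$. As $\varepsilon\to0$, we have $b_\varepsilon\to b$ locally uniformly, so $\Phi_t^\varepsilon(y)\to\Phi_t(y)$ by the Arzel\`a--Ascoli theorem and uniqueness. The law of $\Phi_t(y)$ therefore has a density, with entropy bounded uniformly in $t\leq T$. It does not charge $N$, and $\sup_{t\leq T}\E_y[k(\Phi_t(y))]<\infty$ by \eqref{eq:entropy}.

We now apply Fubini's theorem and let $B$ and $T$ increase along sequences. For almost every $Y\in\R^n$, the function $\kappa(t)=k(\Phi_t(Y))$ is locally integrable and $\Phi_t(Y)\notin N$ for almost every $t$.

It remains to account for the initial centering. Adding a constant to $r$ leaves every $Q_\pi$ unchanged, so $\bar L(r+c1_n)=\bar L(r)+c$, where $1_n=(1,\ldots,1)$. By uniqueness, $r_t=\Phi_t(Y)-e^{-t}\bar Y_n1_n$, and $\bar L$ has the same increments at $r_t$ as at $\Phi_t(Y)$. By \eqref{eq:pointlip}, $Y$ is regular.
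\end{proof}

\subsection{Proofs for Section~\ref{sec:example}}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We treat both points together. Let
\[
f(x)=\mathrm{sgn}(x)|x|^\alpha\quad\text{if }\alpha<1,\qquad f(x)=x\log(e+1/|x|)\quad\text{if }\alpha=1,
\]
with $f(0)=0$. This function is odd and increasing, and it is concave on $[0,\infty)$. In particular, $|f(x)-f(y)|\leq2f(|x-y|)$. Also, $x=o(f(x))$ as $x\to0$.

Decompose a vector $r\in\R^4$ as $r_s=\bar r+us_1+vs_2+\rho s_1s_2$ and put
\[
z(r)=(z_1,z_2)=(u+v,\,u-v)=\tfrac12\big(r_{(1,1)}-r_{(-1,-1)},\ r_{(1,-1)}-r_{(-1,1)}\big).
\]
We study $Z_m=z(R_m^\lambda)$, which starts at $0$. Its conditional mean increment is $\lambda h(R_m^\lambda)$, where $h(r)=-z(\bar L(r)(\bx))$. For $\lambda m\leq1/3$, we have $|R_m^\lambda-Y|\leq(1+\lambda)^m-1\leq1/2$. We therefore consider only vectors with $|r-Y|\leq1/2$, for which $\rho\in[1/2,3/2]$. All estimates below are uniform in such $r$.

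\medskip\noindent\textit{Step 1: a singular density.} Let $(q',q'')$ have the law \eqref{eq:OL} with all three shapes equal to $\alpha$, and let $\Theta=\log(q''/q')$. Define
\[
\varphi(\theta)=\E\big[\1_{\{\Theta<\theta\}}-\1_{\{\Theta<0\}}\big],\qquad \psi(\theta)=\E\big[(2q''-1)(\1_{\{\Theta<\theta\}}-\1_{\{\Theta<0\}})\big].
\]
We claim that, for some $c_\alpha>0$,
\begin{equation}\label{eq:sing}
\varphi(\theta)\sim\psi(\theta)\sim c_\alpha f(\theta)\qquad\text{as }\theta\to0.
\end{equation}
The pair $(-\log q',-\log q'')$ has the symmetric density
\[
\varrho(x,y)=C_\alpha\,e^{-\alpha(x+y)}\big((1-e^{-x})(1-e^{-y})\big)^{2\alpha-1}(1-e^{-x-y})^{-3\alpha}.
\]
For $\theta\in(0,1)$, the density of $\Theta$ at $\pm\theta$ is $\int_0^\infty\varrho(y+\theta,y)\,\rmd y$. For fixed small $y_0>0$, the contribution of $y\geq y_0$ is bounded in $\theta$. After the substitution $y=\theta x$, the contribution of $y<y_0$ is
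\[
\big(1+O(y_0+\theta)\big)\,C_\alpha\,\theta^{\alpha-1}\int_0^{y_0/\theta}\frac{(x(1+x))^{2\alpha-1}}{(1+2x)^{3\alpha}}\,\rmd x.
\]
The integrand is integrable at $0$ and equivalent to $2^{-3\alpha}x^{\alpha-2}$ at infinity. Let $\theta\to0$ and then $y_0\to0$. The density is equivalent to a positive multiple of $\theta^{\alpha-1}$ if $\alpha<1$, and of $\log(1/\theta)$ if $\alpha=1$. The factor $2q''-1$ is bounded, and equals $1+O(y_0+\theta)$ on the part $y<y_0$, so inserting it does not change the equivalent. Integration in $\theta$ gives \eqref{eq:sing}.

\medskip\noindent\textit{Step 2: the drift.} We let $z=z(r)\to0$. Denote by $-s$ the observation left out, so that $s$ is uniform on $\{-1,1\}^2$. The subsample consists of $s$, $s'=(-s_1,s_2)$ and $s''=(s_1,-s_2)$, and
\[
r_s-r_{s'}=2s_1s_2(\rho+us_2),\qquad r_s-r_{s''}=2s_1s_2(\rho+vs_1).
\]
The pair formed by $q'=w_{s'}/(w_s+w_{s'})$ and $q''=w_{s''}/(w_s+w_{s''})$ is independent of $s$ and distributed as in Step 1.

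At the root, a split along variable $1$ or $2$ is always a candidate. It isolates $s'$ and has criterion $w_sq''(r_s-r_{s''})^2$. The split along variable $3$ is a candidate with probability $2/3$. It isolates $s''$ and has criterion $w_sq'(r_s-r_{s'})^2$. The former split is strictly better exactly when
\[
\Theta<\theta_s:=2\log\frac{\rho+us_2}{\rho+vs_1}=\frac{2}{\rho}(us_2-vs_1)+O(|z|^2).
\]
At the next level, the node $\{s,s'\}$ is always divided, while the node $\{s,s''\}$ is divided with probability $2/3$. The event $\mathcal N$ that $\{s,s''\}$ is a leaf thus satisfies, almost surely,
\begin{equation}\label{eq:N}
\P(\mathcal N\mid s,w)=\tfrac19+\tfrac29\1_{\{\Theta<\theta_s\}}.
\end{equation}

Let $\hat r=L(r,\xi)(\bx)$. Outside $\mathcal N$, the tree interpolates the subsample. The point left out always receives the value $r_{s'}$ or $r_{s''}$. Up to terms $O(|z|)$, the entries of $\hat r-r$ at $s$, $s'$, $s''$ and $-s$ are therefore $2\rho s_1s_2$ times
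\[
-q''\1_{\mathcal N},\qquad 0,\qquad (1-q'')\1_{\mathcal N},\qquad -1.
\]
The coefficients $\hat u,\hat v$ of $\hat r$ are obtained by averaging its entries against the first and second sign. This gives
\begin{equation}\label{eq:uv}
\begin{aligned}
-\hat u&=\tfrac\rho2\,s_2\big((2q''-1)\1_{\mathcal N}-1\big)+O(|z|),\\
-\hat v&=\tfrac\rho2\,s_1\big(\1_{\mathcal N}-1\big)+O(|z|).
\end{aligned}
\end{equation}
Since $s_1$ and $s_2$ are centered, \eqref{eq:N} yields
\[
-\E[\hat u]=\tfrac\rho9\,\E[s_2\psi(\theta_s)]+O(|z|),\qquad -\E[\hat v]=\tfrac\rho9\,\E[s_1\varphi(\theta_s)]+O(|z|).
\]
By \eqref{eq:sing}, both $\varphi(\theta_s)$ and $\psi(\theta_s)$ equal $c_\alpha(2/\rho)^\alpha f(us_2-vs_1)+o(f(|z|))$. As $f$ is odd,
\[
\E[s_2f(us_2-vs_1)]=\tfrac12\big(f(z_2)+f(z_1)\big),\qquad \E[s_1f(us_2-vs_1)]=\tfrac12\big(f(z_2)-f(z_1)\big).
\]
Adding and subtracting, we arrive at
\[
h(r)=\tfrac{\rho}{9}\,c_\alpha(2/\rho)^\alpha\,\big(f(z_2),f(z_1)\big)+o(f(|z|)).
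\]
Hence there are $\eta\in(0,1/2)$ and $c_1,C_1>0$ such that, for $|z|\leq\eta$ and $\{i,j\}=\{1,2\}$,
\begin{equation}\label{eq:drift}
|h(r)|\leq C_1f(|z|),\qquad\text{and}\qquad h_i(r)\geq c_1f(z_j)\ \text{ if }\ 0<z_i\leq2z_j.
\end{equation}

At $r=Y$, the error terms in \eqref{eq:uv} vanish and $s$ is independent of $(\mathcal N,q'')$. The covariance of $(\hat u,\hat v)$ is then diagonal and non-degenerate. It is continuous in $r$ at $Y$, because $\Theta$ has no atom.

\medskip\noindent\textit{Step 3: the noise reaches the positive quadrant.} Write $Z_m=D_m+M_m$, where $D_m=\lambda\sum_{k<m}h(R_k^\lambda)$ and $M$ is a martingale. Up to time $1/(3\lambda)$, the increments of $D$ and $M$ are bounded by $C_2\lambda$. Define $\varepsilon>0$ and $m_0$ by
\[
\varepsilon f(\varepsilon)=\lambda,\qquad m_0=[\gamma\varepsilon^2/\lambda^2],\qquad \gamma=1/(5C_1).
\]
As $\lambda\to0$, we have $\lambda/\varepsilon=f(\varepsilon)\to0$ and $\lambda m_0\leq\gamma\varepsilon/f(\varepsilon)\to0$. So $R_m^\lambda\to Y$ uniformly in $m\leq m_0$, and \eqref{eq:drift} applies at these times when $\lambda$ is small. Let stars denote maximal norms over $m\leq m_0$. Since $f(x)\leq f(\varepsilon)(1+x/\varepsilon)$ for $x\geq0$, we get $D^*\leq(\varepsilon+D^*+M^*)/5$, that is
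\begin{equation}\label{eq:D}
D^*\leq(\varepsilon+M^*)/4.
\end{equation}

Fix $A\geq1$ with $4\exp(-Ac_1/(100C_2^2))\leq1/2$. By the martingale central limit theorem, $(\varepsilon^{-1}M_{[t\varepsilon^2/\lambda^2]})_{t\leq\gamma}$ converges to a non-degenerate planar Brownian motion. With positive probability, this motion keeps a norm less than $7A$ and ends with both coordinates larger than $4A$. By \eqref{eq:D}, there is thus $p_0>0$ such that, for small $\lambda$, the event
\[
E_1=\{Z_{m_0,1}\geq A\varepsilon,\ Z_{m_0,2}\geq A\varepsilon\}
\]
has probability at least $2p_0$.

\medskip\noindent\textit{Step 4: the drift takes over.} Let $k_T=[T/\lambda]-m_0$ and
\[
y_0=A\varepsilon,\qquad y_{k+1}=y_k+\tfrac12c_1\lambda f(y_k),
\]
so that $y_k\geq A\varepsilon+kc_1\lambda f(\varepsilon)/2$. Consider the event
\[
E_2=\big\{|M_{m_0+k}-M_{m_0}|\leq y_k/10\ \text{ for all }k\leq k_T\big\}.
\]
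A real martingale started at $0$, with increments bounded by $\sigma$, crosses the line $k\mapsto a_0+b_0k$ with probability at most $\exp(-2a_0b_0/\sigma^2)$. This follows from Hoeffding's lemma and the maximal inequality for the exponential supermartingale with parameter $2b_0/\sigma^2$. We apply it to both signs of both coordinates, with $\sigma=C_2\lambda$, $a_0=A\varepsilon/10$ and $b_0=c_1\lambda f(\varepsilon)/20$. As $a_0b_0=Ac_1\lambda^2/200$, the choice of $A$ gives $\P(E_2\mid E_1)\geq1/2$. Hence $\P(E_1\cap E_2)\geq p_0$.

We work on $E_1\cap E_2$ and suppose that $|Z_m|\leq\eta$ for all $m\leq T/\lambda$. Let $\tilde Z_k=Z_{m_0+k}-(M_{m_0+k}-M_{m_0})$, so that $\tilde Z_{k+1}=\tilde Z_k+\lambda h(R^\lambda_{m_0+k})$. We show by induction that both coordinates of $\tilde Z_k$ are at least $y_k$ for $k\leq k_T$. This holds for $k=0$. If it holds for $k$, then each coordinate of $Z_{m_0+k}$ lies between $0.9$ and $1.1$ times that of $\tilde Z_k$, and in particular $y_k\leq1$. Let $\{i,j\}=\{1,2\}$.
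\begin{itemize}
\item[-] If $\tilde Z_{k,i}\leq\frac32\tilde Z_{k,j}$, then $0<Z_{m_0+k,i}\leq2Z_{m_0+k,j}$. By \eqref{eq:drift}, $h_i(R^\lambda_{m_0+k})\geq c_1f(0.9y_k)\geq c_1f(y_k)/2$, so $\tilde Z_{k+1,i}\geq y_{k+1}$.
\item[-] Otherwise, $\tilde Z_{k,i}\geq y_k+\varepsilon/2$. Both $\tilde Z$ and $y$ move by $O(\lambda)=o(\varepsilon)$ in one step, so again $\tilde Z_{k+1,i}\geq y_{k+1}$ for small $\lambda$.
\end{itemize}
We have proved that, for small $\lambda$,
\begin{equation}\label{eq:escape}
\P\Big(\max_{m\leq T/\lambda}|Z_m|\geq\min(\eta,\,0.9\,y_{k_T})\Big)\geq p_0.
\end{equation}

By concavity of $f$, we have $y_{k+1}/y_k\leq1+c_1f(\varepsilon)^2/2\leq2$ for small $\lambda$, and so $f(y_{k+1})\leq2f(y_k)$. Each interval $[y_k,y_{k+1}]$ then contributes at least $c_1\lambda/4$ to the integral of $1/f$. As $k_T\geq T/(2\lambda)$ for small $\lambda$,
\begin{equation}\label{eq:growth}
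\int_\varepsilon^{y_{k_T}}\frac{\rmd y}{f(y)}\geq\frac{c_1T}{8}.
\end{equation}

\medskip\noindent\textit{Step 5: conclusion.} The relabeling $s\mapsto-s$ preserves $Y$ and the law of the algorithm at the design points, and it changes $z$ into $-z$. So $Z_m$ and $-Z_m$ have the same law, and any deterministic limit in probability of $Z_{[t/\lambda]}$ equals $0$.

\smallskip\noindent\textit{Point $i)$.} For $\alpha<1$, \eqref{eq:growth} gives $y_{k_T}^{1-\alpha}\geq(1-\alpha)c_1T/8$. By \eqref{eq:escape}, $\max_{m\leq T/\lambda}|Z_m|$ does not tend to $0$ in probability. If a deterministic limit existed, we would have $Z_{[t/\lambda]}\to0$ in probability for every $t\leq T$. Since $|Z_{m+1}-Z_m|\leq2C_2\lambda$, this convergence would be uniform in $t\leq T$, a contradiction.

\smallskip\noindent\textit{Point $ii)$.} For $\alpha=1$, we have $f(y)\geq y\log(1/y)$ on $(0,1)$, and \eqref{eq:growth} gives $y_{k_T}\geq\varepsilon^{\exp(-c_1T/8)}$. Moreover, $\log\varepsilon\sim\frac12\log\lambda$. With $c=c_1/16$, it follows that $\min(\eta,0.9\,y_{k_T})\geq\lambda^{\exp(-cT)/2}$ for small $\lambda$. The limit $\hat F_t$ exists by Theorem~\ref{thm:main}, and $z(r_t)=0$ by symmetry. Therefore $|Z_{[t/\lambda]}|\leq\|\hat F^\lambda_{[t/\lambda]}-\hat F_t\|$, and \eqref{eq:escape} completes the proof.
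\end{proof}

\end{document}
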